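\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\bs}{{\bar\sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Guarantees for Variational Inference\\ Beyond Elliptical Families and Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference (VI) in a location-scale family approximates a target density $p$ by the law of $\nu+L\varepsilon$, where the noise $\varepsilon$ has a fixed distribution. Margossian, Rankin and Saul proved that every stationary point of a strictly convex $f$-divergence recovers the mean and correlation matrix of $p$, provided that the target and the noise are both elliptical and strictly unimodal. Among noise distributions with independent coordinates, this admits only the Gaussian. We strengthen their theorem in three ways. First, we prove it for a large class of non-elliptical families, including those with i.i.d.\ Laplace, logistic, uniform or Student-t noise, without smoothness or tail assumptions. Within a class of i.i.d.\ noise with power-law tails, our condition is necessary and sufficient. Second, we prove exact recovery at every minimizer when \emph{neither} the target \emph{nor} the family is elliptical, for a class of Gaussian mixtures and all $\alpha$-divergences from the reverse to the forward Kullback-Leibler divergence. The proof rests on a sharp overlap inequality. Third, we extend the guarantee under partial symmetry to non-elliptical families and to all strictly convex $f$. Finally, we show that a shared symmetry is not enough: for one log-concave target, recovery in dimension $d$ holds if and only if there is a Hadamard matrix of order $d$.
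\end{abstract}

\section{Introduction}

Variational inference (VI) replaces an intractable density $p$ by the member $q$ of a tractable family $\mathcal Q$ that is closest to it in some divergence \citep{Blei}. The family rarely contains $p$, so one would like to know which features of $p$ survive the approximation. Symmetry gives one answer. \citet[Theorem 2]{MRS} consider an elliptical target and an elliptical location-scale family, both strictly unimodal. Under regularity conditions, they prove that every stationary point of a strictly convex $f$-divergence has the mean and the correlation matrix of $p$.

Ellipticity is a strong demand on the family. Black-box VI often generates $q$ as the law of $\nu+L\varepsilon$, where $\varepsilon$ has i.i.d.\ coordinates \citep{Titsias,Domke}, and Student-t coordinates are used to obtain heavier tails \citep{Huggins}. In dimension $d\ge2$, such a family is elliptical only when $\varepsilon$ is Gaussian.

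In this paper we remove ellipticity, first from the family and then from the target as well. Theorem~\ref{thm:one} shows that the conclusion of \citet{MRS} holds whenever the density of $\varepsilon$ has the symmetries of a cube and decreases along certain lines and hyperbolas. For i.i.d.\ noise with a positive, smooth, even density $\varphi$, it suffices that $-x\varphi'(x)/\varphi(x)$ be nondecreasing on $(0,\infty)$. Theorem~\ref{thm:two} treats pairs in which neither density is elliptical, such as a linear mixture of Laplace variables approximated with Student-t noise. There VI recovers the whole mixing matrix, up to a scalar and a signed permutation. Theorem~\ref{thm:partial} covers targets that are symmetric in only some coordinates.

Two further results mark the limits of these guarantees. Theorem~\ref{thm:necessary} shows that the condition on $\varphi$ is necessary within a natural heavy-tailed class. Theorem~\ref{thm:hadamard} shows that the hypothesis of Theorem~\ref{thm:two} cannot be weakened to symmetry and unimodality of both densities. As in earlier work, the covariance matrix is recovered only up to a positive scalar.

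\medskip\noindent\textbf{Related work.}
The first guarantees of this kind concern the reverse Kullback-Leibler (KL) divergence and log-concave targets \citep{MS}. The closest work to ours is that of \citet{MRS}. \citet{ZV} allow multimodal targets for mass-covering divergences. \citet{Marks} and \citet{Berthet} study general symmetry groups. We compare these results with ours in Section~\ref{sec:related}.

Our proofs borrow several ideas. Sliding level sets toward a common center is the device behind continuous Steiner symmetrization \citep{BLL}. Our condition on $\varphi$ says that $\log|\varepsilon_i|$ has a log-concave density. This is the hypothesis under which \citet{Yu} compares weighted sums of i.i.d.\ variables, and our hyperbolic step is an analogue of that comparison for divergences. The use of Gaussian mixtures to prove inequalities for product measures follows \citet{ENT}. Maximizing an overlap over volume-preserving maps is a functional form of the maximal intersection problem of \citet{AK}.

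\section{Preliminaries}

We collect here the divergences, symmetries and shape conditions used below. We write $|A|$ for the absolute value of the determinant of a matrix $A$. Densities may vanish or be unbounded.

\subsection{Objective functions}

\begin{definition}[\textbf{$f$-divergence}]
For a convex function $f:(0,\infty)\to\R$ with $f(1)=0$, let $D_f(p\|q)=\int q\,f(p/q)\in[0,\infty]$. The integrand is read as $q f(0^+)$ where only $p$ vanishes, as $p\lim_{u\to\infty}f(u)/u$ where only $q$ vanishes, and as $0$ where both do.
\end{definition}

Examples include the total variation distance and the $\alpha$-divergences
\[
D_\alpha(p\|q)=\frac{1}{\alpha(\alpha-1)}\Big(\int p^\alpha q^{1-\alpha}-1\Big),\qquad D_0=\KL(q\|p),\qquad D_1=\KL(p\|q).
\]
Let $m$ be the second derivative of $f$ as a measure. If $f$ is strictly convex, then $m$ gives positive mass to every open interval. Taylor's formula reads
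\[
f(u)=f'_+(1)(u-1)+\int_{(0,1]}(c-u)_+\dd m(c)+\int_{(1,\infty)}(u-c)_+\dd m(c).
\]
Tonelli's theorem then gives the standard representation \citep[cf.][]{LV}
\begin{equation}\label{eq:rep}
D_f(p\|q)=\int_0^\infty\Big[\min(1,c)-\int\min(p,cq)\Big]\dd m(c),
\end{equation}
in which the bracket is nonnegative.

\subsection{Elliptical and cubic symmetries}

\begin{definition}[\textbf{Unimodal elliptical density}]
A density $p$ on $\R^d$ is elliptical with center $\mu$ and positive-definite scatter matrix $M$ if
\begin{equation}\label{eq:ell}
p(z)=|M|^{-1/2}\,g\big((z-\mu)^\top M^{-1}(z-\mu)\big).
\end{equation}
It is unimodal if $g$ is nonincreasing, and strictly unimodal if $g$ is strictly decreasing. It is spherical if $\mu=0$ and $M=I$.
\end{definition}

\begin{definition}[\textbf{Cubic symmetry and location-scale family}]
A density $q_0$ has cubic symmetry if it is invariant under permutations and sign changes of the coordinates. Its location-scale family consists of the densities $q_{\nu,L}$ of $\nu+L\varepsilon$, where $\varepsilon\sim q_0$, $\nu\in\R^d$ and $L$ is invertible. We call $q_0$ the base and $S=LL^\top$ the scale matrix.
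\end{definition}

We also consider targets that are the law of $\mu+B\xi$, where $\xi$ has cubic symmetry and $B$ is invertible. For these we set $M=BB^\top$. For either kind of target, we call $(\nu,L)$ \emph{symmetry-matching} if
\[
\nu=\mu\quad\text{and}\quad S=\gamma^2M\ \text{ for some }\gamma>0.
\]
When its moments exist, a vector with cubic symmetry has mean zero and covariance proportional to $I$. A symmetry-matching approximation therefore has the same mean and correlation matrix as $p$, whenever these are defined.

\subsection{Shape conditions on $p$ and $q$}

\begin{definition}[\textbf{Cubic unimodality}]\label{def:cubic}
A density $q_0$ with cubic symmetry is cubically unimodal if, for every $x\in(0,\infty)^d$, the functions
\[
t\mapsto q_0(t,x_2,\dots,x_d)\qquad\text{and}\qquad t\mapsto q_0(x_1e^{t},x_1e^{-t},x_3,\dots,x_d)
\]
are nonincreasing on $(0,\infty)$. It is strictly so if both are strictly decreasing. The second condition is void when $d=1$.
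\end{definition}

This class is closed under mixtures. It contains every density $G(\sum_iV(x_i^2))$ with $G$ nonincreasing and $t\mapsto V(e^t)$ nondecreasing and convex, because $V(x_1^2e^{2t})+V(x_1^2e^{-2t})$ is then even and convex in $t$. Strictness holds if $G$ is strictly decreasing and $V(e^t)$ is strictly convex. Taking $V(u)=u$ gives all unimodal spherical densities. Taking $G$ exponential gives the products $\prod_i\varphi(x_i)$ for which
\[
\kappa(x)=-x\varphi'(x)/\varphi(x)
\]
is nonnegative and nondecreasing on $(0,\infty)$; see Table~\ref{tab}. The uniform density on a cube is cubically unimodal as well. Level sets need not be convex, as the product of Student-t densities shows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\textbf{Noise} & \textbf{Kernel of $\varphi$} & $\kappa(x)$, $x>0$ & \textbf{Bernstein}\\\hline
Gaussian & $e^{-x^2/2}$ & $x^2$ & yes\\
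Laplace & $e^{-|x|}$ & $x$ & yes\\
Exponential power, $\beta>0$ & $e^{-|x|^\beta}$ & $\beta x^\beta$ & if $\beta\le2$\\
Logistic & $\cosh^{-2}(x/2)$ & $x\tanh(x/2)$ & yes\\
Student-t, $\delta>0$ & $(1+x^2/\delta)^{-(\delta+1)/2}$ & $(\delta+1)x^2/(\delta+x^2)$ & yes
\end{tabular}
\caption{\textit{Each row gives a strictly cubically unimodal product density. The last column refers to Definition~\ref{def:bern}.}}\label{tab}
\end{table}

When neither density is elliptical we need a smaller class. Recall that $F$ is completely monotone if $(-1)^nF^{(n)}\ge0$ on $(0,\infty)$ for all $n\ge0$.

\begin{definition}[\textbf{Bernstein density}]\label{def:bern}
A continuous, nonconstant function $V:[0,\infty)\to[0,\infty)$ is admissible if $V(0)=0$, $V'$ is completely monotone, and $t\mapsto V(e^t)$ is convex. A Bernstein density with inner function $V$ is a density
\[
p_0(x)=\exp\Big(-W\Big(\sum_{i=1}^dV(x_i^2)\Big)\Big),
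\]
where $V$ is admissible and $W:(0,\infty)\to\R$ has a completely monotone derivative.
\end{definition}

Admissible functions include $u^{\beta/2}$ for $0<\beta\le2$, $\log(1+u/\delta)$, and
\[
\log\cosh(\sqrt u/2)=\sum_{k\ge1}\log\Big(1+\frac{u}{(2k-1)^2\pi^2}\Big).
\]
An affine $W$ gives the products in Table~\ref{tab}. A logarithmic $W$ gives dependent coordinates, as in the multivariate Student-t and its $\ell_\beta$ analogues.

If $F'$ is completely monotone, then so is $e^{-F}$. By Bernstein's theorem, a completely monotone function is the Laplace transform of a measure on $[0,\infty)$, and in particular it is real-analytic \citep{SSV}. In our setting $V\to\infty$ by convexity of $V(e^t)$, and $W\to\infty$ by integrability of $p_0$. So the measures representing $e^{-V}$ and $e^{-\beta W}$, $\beta>0$, have no atom at zero, and
\begin{equation}\label{eq:mix}
e^{-V(u)}=\E\,e^{-au},\qquad p_0(x)^\beta=\int_{(0,\infty)}e^{-\lambda\sum_iV(x_i^2)}\dd\omega_\beta(\lambda).
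\end{equation}
Here $a>0$ is a random variable, which is constant exactly when $V$ is linear.

We do not assume that the objective is differentiable, so we use a weak notion of stationarity.

\begin{definition}[\textbf{Stationary point}]
A parameter $\theta=(\nu,L)$ is a stationary point of an objective $D$ if $D(\theta)<\infty$ and no smooth curve $\theta_h$ with $\theta_0=\theta$ satisfies $\liminf_{h\downarrow0}\,[D(\theta)-D(\theta_h)]/h>0$.
\end{definition}

Every local minimizer with a finite value is stationary. So is every point at which $D$ is differentiable with zero gradient.

\section{Theoretical Guarantees}

Section~\ref{sec:tools} sets up coordinates and proves a monotonicity lemma. Sections~\ref{sec:one}, \ref{sec:two} and~\ref{sec:partial} then treat elliptical targets, non-elliptical targets and partially symmetric targets.

\subsection{Standardization and sliding}\label{sec:tools}

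A non-spherical base cannot be rotated freely, so we cannot diagonalize the scatter matrix of $p$ as \citet{MRS} do. We work instead in the coordinates of the noise.

\begin{lemma}[\textbf{Standardized coordinates}]\label{lem:coord}
Let $p$ be as in \eqref{eq:ell}, and put $\tau=L^{-1}(\mu-\nu)$ and $P=L^\top M^{-1}L$. Then
\[
D_f(p\|q_{\nu,L})=D_f(p_{\tau,P}\|q_0),\qquad p_{\tau,P}(x)=|P|^{1/2}g\big((x-\tau)^\top P(x-\tau)\big).
\]
The pair $(\nu,L)$ is symmetry-matching if and only if $\tau=0$ and $P=\gamma^2I$. Every smooth curve $(\tau_h,P_h)$ starting at $(\tau,P)$ comes from a smooth curve starting at $(\nu,L)$. This remains true if $L$ is restricted to be positive definite, or lower triangular with positive diagonal.
\end{lemma}

\begin{proof}
The formula follows by substituting $z=\nu+Lx$, and $P=\gamma^2I$ is equivalent to $LL^\top=\gamma^2M$. To lift a curve, take $L_h=LP^{-1/2}P_h^{1/2}$ and $\nu_h=\mu-L_h\tau_h$. Under either restriction, $L\mapsto P$ is a diffeomorphism onto the positive-definite matrices. For positive-definite $L$ this follows from $M^{-1/2}PM^{-1/2}=(M^{-1/2}LM^{-1/2})^2$. For triangular $L$ it follows from $P=(CL)^\top(CL)$, where $C$ is the inverse of the Cholesky factor of $M$.
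\end{proof}

The next lemma says that the divergence decreases when unimodal profiles slide toward a common center.

\begin{lemma}[\textbf{Sliding}]\label{lem:slide}
Let $(Y,\pi)$ be a $\sigma$-finite measure space and let $s:Y\to\R$ be measurable. Let $u(t,y)$ and $v(t,y)$ be probability densities on $\R\times Y$ which, for almost every $y$, are even in $t$ and nonincreasing for $t>0$. Put
\[
u_h(t,y)=u\big(t-(1-h)s(y),\,y\big),\qquad J(h)=D_f(u_h\|v).
\]
Then $J(h)\le J(0)$ for $0\le h\le1$.

Suppose also that $f$ is strictly convex, $J(0)<\infty$, $s\ne0$ almost everywhere, and one of $u,v$ is strictly decreasing in $t>0$ for almost every $y$. Then $\liminf_{h\downarrow0}[J(0)-J(h)]/h>0$.
\end{lemma}

\begin{proof}
For $\ell>0$, the sets $\{u(\cdot,y)>\ell\}$ and $\{v(\cdot,y)>\ell\}$ are centered intervals up to null sets. Call their half-lengths $a_y(\ell)$ and $b_y(\ell)$; these are finite for almost every $y$. Two intervals with half-lengths $a,b$ and centers at distance $r_0$ overlap in length $\int_{r_0}^\infty\chi(a,b,r)\dd r$, where
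\[
\chi(a,b,r)=\mathbf 1\{|a-b|<r<a+b\}.
\]
This indicator expresses the strict triangle inequalities, so it is symmetric in its three arguments. By the layer-cake formula,
\[
\int\min(u_h,cv)=\int_Y\int_0^\infty\int_{(1-h)|s(y)|}^\infty\chi\big(a_y(\ell),b_y(\ell/c),r\big)\dd r\dd\ell\dd\pi(y).
\]
Inserting this into \eqref{eq:rep} gives
\begin{equation}\label{eq:slide}
J(0)=J(h)+\int_Y\int_{(1-h)|s(y)|}^{|s(y)|}w_y(r)\dd r\dd\pi(y),
\end{equation}
where $w_y(r)=\iint\chi(a_y(\ell),b_y(\ell/c),r)\dd\ell\dd m(c)\ge0$. This proves the first claim.

By Fatou's lemma, $w_y$ is lower semicontinuous in $r$. Applying Fatou's lemma again, now to \eqref{eq:slide}, gives
\[
\liminf_{h\downarrow0}\frac{J(0)-J(h)}h\ \ge\ \int_Y|s(y)|\,w_y(|s(y)|)\dd\pi(y).
\]
It remains to show that $w_y>0$ on $(0,\infty)$ for a set of $y$ of positive measure.

Suppose $v$ is the strictly decreasing density. Take any $y$ for which $v(\cdot,y)$ is strictly decreasing and $0<\int u(t,y)\dd t<\infty$; such $y$ form a set of positive measure. Then $a=a_y(\ell)>0$ for all small $\ell$. Fix such an $\ell$ and any $r>0$, and choose $|a-r|<t_1<t_2<a+r$. If $v(t_2,y)<\ell/c<v(t_1,y)$, then $t_1\le b_y(\ell/c)\le t_2$, and so $\chi=1$. These values of $c$ form a nonempty open interval, which has positive $m$-measure. Hence $w_y(r)>0$. If instead $u$ is strictly decreasing, substitute $\ell=c\ell'$ in $w_y$ and exchange the roles of $a$ and $b$.
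\end{proof}

We also record a simple fact, proved in Appendix~\ref{app:scale}.

\begin{lemma}[\textbf{Existence of an optimal scale}]\label{lem:scale}
For any densities $p_0,q_0$ and any convex $f$, the function $\gamma\mapsto D_f(\gamma^dp_0(\gamma\,\cdot)\|q_0)$ attains its infimum on $(0,\infty)$.
\end{lemma}

\subsection{Guarantees for non-elliptical families}\label{sec:one}

\begin{theorem}[\textbf{Recovery with a non-elliptical family}]\label{thm:one}
Let $p$ be a unimodal elliptical density and let $q_0$ be cubically unimodal. Let $L$ range over all invertible matrices, or over either restricted set in Lemma~\ref{lem:coord}.
\begin{enumerate}
\item[(i)] For every convex $f$ and every $(\nu,L)$,
\[
D_f(p\|q_{\nu,L})\ \ge\ D_f(p\|q_{\mu,L_*}),
\]
where $(\mu,L_*)$ is any symmetry-matching pair with $|L_*|=|L|$. The infimum over the family is attained at a symmetry-matching pair.
\item[(ii)] Suppose $f$ is strictly convex, and at least one of $p$ and $q_0$ is unimodal in the strict sense. Then every stationary point satisfies $\nu=\mu$ and $S=\gamma^2M$ for some $\gamma>0$.
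\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:coord}, we may work with $D_f(p_{\tau,P}\|q_0)$ as a function of $(\tau,P)$. Write $R(x)=(x-\tau)^\top P(x-\tau)$. We use two deformations of $R$, both of which preserve $|P|$.

\emph{Axial move.} Fix $i$, put $t=x_i$, and let $y$ collect the other coordinates. Completing the square gives
\[
R(x)=P_{ii}\big(t-s(y)\big)^2+R_0(y),\qquad s(y)=\tau_i-\sum_{j\ne i}\frac{P_{ij}}{P_{ii}}(x_j-\tau_j).
\]
Replacing $s$ by $(1-h)s$ turns $R(x)$ into $R(x+hs(y)e_i)$. The map $x\mapsto x+hs(y)e_i$ is affine with determinant one, so this defines a smooth curve $(\tau_h,P_h)$ with $|P_h|=|P|$. Lemma~\ref{lem:slide} applies along this curve, with $u(t,y)=|P|^{1/2}g(P_{ii}t^2+R_0(y))$ and $v=q_0$. The affine function $s$ is nonzero almost everywhere, unless $\tau_i=0$ and $P_{ij}=0$ for all $j\ne i$.

\emph{Hyperbolic move.} Suppose $\tau=0$ and $P$ is diagonal. Fix $i\ne j$ and write $|x_i|=\rho e^t$ and $|x_j|=\rho e^{-t}$. Let $y$ collect $\rho$, the two signs and the other coordinates. The Jacobian is $2\rho$, so Lebesgue measure takes the form $\mathrm dt\dd\pi(y)$. Moreover,
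\[
P_{ii}x_i^2+P_{jj}x_j^2=2\rho^2\sqrt{P_{ii}P_{jj}}\,\cosh\big(2(t-s)\big),\qquad s=\tfrac14\log(P_{jj}/P_{ii}).
\]
Thus $p_{0,P}$ is symmetric and unimodal in $t$ about $s$. By Definition~\ref{def:cubic}, $q_0$ is symmetric and unimodal in $t$ about $0$. Replacing $s$ by $(1-h)s$ moves $(P_{ii},P_{jj})$ to $(P_{ii}e^{2hs},P_{jj}e^{-2hs})$, and Lemma~\ref{lem:slide} applies again.

\emph{Proof of (ii).} Strictness of either $p$ or $q_0$ supplies the strictness required by Lemma~\ref{lem:slide} in both moves. At a stationary point, the axial moves therefore force $\tau=0$ and $P$ diagonal. The hyperbolic moves then force $P_{ii}=P_{jj}$ for all $i,j$.

\emph{Proof of (i).} Neither move increases the divergence. The $i$th axial move with $h=1$ makes $R$ even in $x_i$. If $R$ was already even in some $x_j$, then so are $s$ and $R_0$, and this evenness is preserved. After $d$ moves, $\tau=0$ and $P$ is diagonal.

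Let $\gamma^2=|P|^{1/d}$. If $P\ne\gamma^2I$, choose $P_{ii}<\gamma^2<P_{jj}$. In the hyperbolic move these two entries meet at $h=1$, so one of them equals $\gamma^2$ for some $h\le1$. Stop there and repeat. After at most $d-1$ such moves, $P=\gamma^2I$. This proves the inequality, and Lemma~\ref{lem:scale} gives attainment.
\end{proof}

Part (ii) uses stationarity in $(\nu,L)$ only. It therefore remains valid when a shape parameter of the base, such as the common degrees of freedom of Student-t noise, is optimized as well. The proof also allows the target and the family to trade places.

\begin{corollary}[\textbf{Recovery for a non-elliptical target}]\label{cor:swap}
Let $p$ be the law of $\mu+B\xi$, where $\xi$ is cubically unimodal, and let $q_0$ be spherical and unimodal. Then both parts of Theorem~\ref{thm:one} hold with $M=BB^\top$.
\end{corollary}

\begin{proof}
We have $D_f(p\|q)=D_{f^*}(q\|p)$ with $f^*(u)=uf(1/u)$, which is strictly convex when $f$ is. In the coordinates $x=B^{-1}(z-\mu)$, the density $q_{\nu,L}$ is elliptical with $\tau=B^{-1}(\nu-\mu)$ and $P=B^\top S^{-1}B$. The map $(\nu,S)\mapsto(\tau,P)$ is a diffeomorphism, and smooth curves in $S$ lift to smooth curves in $L$. The proof of Theorem~\ref{thm:one} now applies to $D_{f^*}$.
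\end{proof}

\subsection{Guarantees without elliptical symmetry}\label{sec:two}

The axial move works because the midpoints of parallel chords of an ellipsoid lie on a hyperplane. When neither density is elliptical, a different argument is needed.

\begin{theorem}[\textbf{Recovery when neither density is elliptical}]\label{thm:two}
Let $p_0$ and $q_0$ be Bernstein densities with inner functions $V$ and $U$, and let $p$ be the law of $\mu+B\xi$ with $\xi\sim p_0$. Let $0\le\alpha\le1$. Assume that $q_0$ has finite entropy if $\alpha=0$, and that $p_0$ has finite entropy if $\alpha=1$. Then for every $\nu$ and every invertible $L$,
\begin{equation}\label{eq:two}
D_\alpha(p\|q_{\nu,L})\ \ge\ D_\alpha(p\|q_{\mu,\gamma B}),\qquad\gamma=(|L|/|B|)^{1/d}.
\end{equation}
If the right side is finite, equality forces $\nu=\mu$ and $S=\gamma^2BB^\top$. If moreover neither $U$ nor $V$ is linear, equality forces $L=\gamma B\Pi$ for a signed permutation matrix $\Pi$.

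The infimum over the family is attained. When it is finite, which is automatic for $0<\alpha<1$, every minimizer is symmetry-matching.
\end{theorem}

The proof rests on two lemmas. For admissible $U,V$, an invertible matrix $A$ and $\tau\in\R^d$, define
\begin{align*}
K_{V,U}(t)&=\int_\R\exp\big(-V(e^{2t}x^2)-U(x^2)\big)\dd x,\\
\mathcal I_{V,U}(A,\tau)&=\int_{\R^d}\exp\Big(-\sum_iV\big((Ax+\tau)_i^2\big)-\sum_jU(x_j^2)\Big)\dd x.
\end{align*}
The first lemma is one-dimensional and is proved in Appendix~\ref{app:K}.

\begin{lemma}[\textbf{Strict log-concavity in the scale}]\label{lem:K}
Either $K_{V,U}\equiv\infty$, or $K_{V,U}$ is finite and strictly log-concave on $\R$.
\end{lemma}

The second lemma is the main step.

\begin{lemma}[\textbf{Overlap inequality}]\label{lem:overlap}
Let $U,V$ be admissible and let $\gamma=|A|^{1/d}$. Then
\[
\mathcal I_{V,U}(A,\tau)\ \le\ \mathcal I_{V,U}(\gamma I,0)=K_{V,U}(\log\gamma)^d.
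\]
If the right side is finite, equality implies
\begin{equation}\label{eq:equal}
\begin{gathered}
\tau=0,\qquad AA^\top=\gamma^2I,\\
\text{and $A/\gamma$ is a signed permutation if neither $U$ nor $V$ is linear.}
\end{gathered}
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $K_{V,U}$ is finite. Let $a_1,\dots,a_d,b_1,\dots,b_d$ be independent positive variables with $\E e^{-a_iu}=e^{-V(u)}$ and $\E e^{-b_ju}=e^{-U(u)}$, as in \eqref{eq:mix}. Put $Q=A^\top\diag(a)A$. Gaussian integration gives
\begin{equation}\label{eq:s1}
\mathcal I_{V,U}(A,\tau)=\pi^{d/2}\,\E\big[e^{-c}\,|Q+\diag(b)|^{-1/2}\big]\ \le\ \pi^{d/2}\,\E\,|Q+\diag(b)|^{-1/2}.
\end{equation}
Here $c=\min_x[\sum_ia_i(Ax+\tau)_i^2+\sum_jb_jx_j^2]$, which is positive if $\tau\ne0$.

\emph{Averaging over $b$.} Fix $a$ and write $Q=O\diag(\lambda)O^\top$ with $O$ orthogonal. The Golden--Thompson inequality states that $\tr e^{X+Y}\le\tr(e^Xe^Y)$ for symmetric $X,Y$ \citep[Section IX.3]{Bhatia}. For $t>0$ it gives
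\[
\tr e^{-t(Q+\diag(b))}\le\sum_{j,k}O_{jk}^2\,e^{-t(\lambda_k+b_j)}.
\]
Since $\log x=\int_0^\infty(e^{-t}-e^{-tx})\dd t/t$ and $\sum_{j,k}O_{jk}^2=d$, it follows that
\[
\log|Q+\diag(b)|\ \ge\ \sum_{j,k}O_{jk}^2\log(\lambda_k+b_j).
\]
Let $G(\lambda)=\sqrt\pi\,\E(\lambda+b_1)^{-1/2}$. The matrix $(O_{jk}^2)$ is doubly stochastic. Using the independence of the $b_j$, and then H\"older's inequality for each $j$, we obtain
\begin{equation}\label{eq:s2}
\pi^{d/2}\,\E_b|Q+\diag(b)|^{-1/2}\ \le\ \prod_j\sqrt\pi\,\E_{b_j}\prod_k(\lambda_k+b_j)^{-O_{jk}^2/2}\ \le\ \prod_kG(\lambda_k).
\end{equation}

\emph{Separating the $a_i$.} Factor $A=TO'$, with $O'$ orthogonal and $T$ lower triangular with positive diagonal. The $\lambda_k$ are the squared singular values of the triangular matrix $N=\diag(a)^{1/2}T$, whose eigenvalues are $\sqrt{a_i}\,T_{ii}$. Weyl's majorant theorem states that the logarithms of the moduli of the eigenvalues of an invertible matrix are majorized by the logarithms of its singular values \citep[Theorem II.3.6]{Bhatia}. The function $G(e^{2t})=\int e^{-e^{2t}x^2-U(x^2)}\dd x$ is strictly log-concave in $t$, by Lemma~\ref{lem:K} with $V(u)=u$. Karamata's inequality therefore gives
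\begin{equation}\label{eq:s3}
\prod_kG(\lambda_k)\ \le\ \prod_iG(a_iT_{ii}^2),
\end{equation}
with equality only if the lists $(\lambda_k)$ and $(a_iT_{ii}^2)$ agree up to order.

\emph{Averaging over $a$.} The factors on the right of \eqref{eq:s3} are independent, with means $K_{V,U}(\log T_{ii})$. Since $\prod_iT_{ii}=\gamma^d$, Lemma~\ref{lem:K} yields
\begin{equation}\label{eq:s4}
\mathcal I_{V,U}(A,\tau)\ \le\ \prod_iK_{V,U}(\log T_{ii})\ \le\ K_{V,U}(\log\gamma)^d.
\end{equation}

\emph{Equality.} If equality holds overall, then it holds in \eqref{eq:s1} and \eqref{eq:s4}, and for almost every $a$ in \eqref{eq:s2} and \eqref{eq:s3}. From \eqref{eq:s1} we get $\tau=0$. From \eqref{eq:s3} we get $\tr N^\top N=\sum_iN_{ii}^2$, so $T$ is diagonal. From \eqref{eq:s4} we get $T_{ii}=\gamma$. Hence $AA^\top=\gamma^2I$.

Now suppose that neither $U$ nor $V$ is linear, so that no $a_i$ or $b_j$ is constant. Fix $j$. Equality in H\"older's inequality makes the variables $\lambda_k+b_j$ with $O_{jk}\ne0$ proportional to each other, so these $\lambda_k$ coincide. Thus each $e_j$ is an eigenvector of $Q$. It follows that $Q_{jk}=\sum_ia_iA_{ij}A_{ik}=0$ almost surely for $j\ne k$. The $a_i$ are independent and nonconstant, so $A_{ij}A_{ik}=0$ for all $i$. Each row of the orthogonal matrix $A/\gamma$ therefore has a single nonzero entry.
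\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Put $A=B^{-1}L$ and $\tau=B^{-1}(\nu-\mu)$. The equality conditions of the theorem are then exactly \eqref{eq:equal}. Let $0<\alpha<1$, and let $\omega$ and $\omega'$ be the measures that represent $p_0^\alpha$ and $q_0^{1-\alpha}$ in \eqref{eq:mix}. Substituting $z=\nu+Lx$ gives
\begin{align*}
\int p^\alpha q_{\nu,L}^{1-\alpha}&=\gamma^{\alpha d}\int p_0(Ax+\tau)^\alpha\,q_0(x)^{1-\alpha}\dd x\\
&=\gamma^{\alpha d}\iint\mathcal I_{\lambda V,\lambda'U}(A,\tau)\dd\omega(\lambda)\dd\omega'(\lambda').
\end{align*}
The functions $\lambda V$ and $\lambda'U$ are admissible. The left side is always at most one, so $\mathcal I_{\lambda V,\lambda'U}(\gamma I,0)$ is finite for almost every $(\lambda,\lambda')$. Lemma~\ref{lem:overlap} now gives \eqref{eq:two} and its equality conditions. The endpoints $\alpha=0,1$ are treated in Appendix~\ref{app:KL}. Attainment follows from \eqref{eq:two} and Lemma~\ref{lem:scale}.
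\end{proof}

\subsection{Guarantees under partial symmetry}\label{sec:partial}

Split the coordinates as $z=(z_\bs,z_\sigma)$, and suppose that
\begin{equation}\label{eq:partial}
p(z)=|M|^{-1/2}\,g\Big(z_\bs,\ \big(z_\sigma-\mu(z_\bs)\big)^\top M^{-1}\big(z_\sigma-\mu(z_\bs)\big)\Big),
\end{equation}
where $\mu(\cdot)$ is affine and $g$ is nonincreasing in its second argument. The marginal law of $z_\bs$ is arbitrary. The funnels of hierarchical models studied by \citet{MRS} are examples. If $L$ is lower triangular, then under $q_{\nu,L}$
\[
z_\sigma=\nu(z_\bs)+L_{\sigma\sigma}\varepsilon_\sigma,\qquad\nu(z_\bs)=\nu_\sigma+L_{\sigma\bs}L_{\bs\bs}^{-1}(z_\bs-\nu_\bs).
\]
Given $z_\bs$, the vector $\varepsilon_\sigma$ has cubic symmetry. So $\nu(z_\bs)$ is the conditional center of $q$, and $L_{\sigma\sigma}L_{\sigma\sigma}^\top$ is its conditional scale matrix.

\begin{theorem}[\textbf{Recovery along $\sigma$}]\label{thm:partial}
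Let $p$ satisfy \eqref{eq:partial}, let $q_0$ be cubically unimodal, and let $L$ range over lower-triangular matrices with positive diagonal. Let $f$ be strictly convex. Suppose that $q_0$ is strictly cubically unimodal, or that every $g(z_\bs,\cdot)$ is strictly decreasing. Then every stationary point satisfies
\[
\nu(\cdot)=\mu(\cdot)\quad\text{and}\quad L_{\sigma\sigma}L_{\sigma\sigma}^\top=\gamma^2M\ \text{ for some }\gamma>0.
\]
If $\mu(\cdot)$ is a constant $\mu$, then also $\nu_\sigma=\mu$ and $S_{\sigma\sigma}=\gamma^2M$.
\end{theorem}

\begin{proof}
Hold $\nu_\bs$ and $L_{\bs\bs}$ fixed. In the coordinates $x=L^{-1}(z-\nu)$, the target is $|P|^{1/2}\tilde g(x_\bs,R(x))$ for a fixed function $\tilde g$, where
\begin{gather*}
R(x)=\big(x_\sigma-\tau(x_\bs)\big)^\top P\big(x_\sigma-\tau(x_\bs)\big),\\
P=L_{\sigma\sigma}^\top M^{-1}L_{\sigma\sigma},\qquad\tau(x_\bs)=L_{\sigma\sigma}^{-1}\big(\mu(z_\bs)-\nu(z_\bs)\big).
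\end{gather*}
As in Lemma~\ref{lem:coord}, the free parameters $(\nu_\sigma,L_{\sigma\bs},L_{\sigma\sigma})$ correspond diffeomorphically to an arbitrary affine map $\tau(\cdot)$ and an arbitrary positive-definite $P$.

For $i\in\sigma$, the function $s$ in the axial move is affine in all the other coordinates. The move therefore preserves both the form of $R$ and $|P|$. By Lemma~\ref{lem:slide}, stationarity forces $s\equiv0$ for each $i\in\sigma$, so $\tau(\cdot)\equiv0$ and $P$ is diagonal. The hyperbolic moves for $i,j\in\sigma$, with $x_\bs$ included in $y$, then force $P=\gamma^2I$. Finally, if $\mu(\cdot)$ is constant, then $L_{\sigma\bs}=0$, which gives the last claim.
\end{proof}

\subsection{Related guarantees}\label{sec:related}

For a spherical base, Theorem~\ref{thm:one}(ii) contains Theorem~2 of \citet{MRS} and drops its differentiability, continuity and tail conditions. It also allows $p$ to be non-strictly unimodal, an extension those authors leave open. Their result on the mean for fixed $S$ follows from the same proof: with a spherical base we may rotate $L$ so that $P$ is diagonal, and the axial moves then change only $\nu$. Theorem~\ref{thm:partial} extends their Theorem~3, which assumes a chain rule for the divergence and concerns only minimizers within elliptical families.

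\citet{Marks} deduce recovery from symmetry, assuming that the minimizer is unique or that all minimizers agree on the statistic. In Theorem~\ref{thm:one}, with a non-spherical base and unrestricted $L$, the minimizer is never unique, because replacing $L$ by $LO$ for orthogonal $O$ turns one symmetry-matching minimizer into others. \citet{Berthet} show that a shared symmetry makes the gradient vanish in symmetry-breaking directions at the true parameter. This first-order statement does not locate the minimizers, and Theorem~\ref{thm:hadamard} below shows that they can lie elsewhere. Our results do not contain those of \citet{ZV} on multimodal targets, nor the result of \citet{MS} on the mean of an arbitrary even log-concave target.

For two product densities and $\alpha=1$, the objective in Theorem~\ref{thm:two} is the misspecified likelihood of independent component analysis. Recovery of the mixing matrix is then the subject of the one-bit-matching conjecture \citep{LCX}, which can fail in general \citep{GM}. For products, the two KL endpoints need only a known Jensen argument for Gaussian mixtures \citep{AH,ENT}, and we claim no novelty for that special case. The new content of Theorem~\ref{thm:two} is the range $0<\alpha<1$ and the case of dependent coordinates, both of which use Lemma~\ref{lem:overlap}.

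\section{Limits of the Guarantees}

We now test the hypotheses on examples that can be analyzed exactly. In each of them $M=I$. If $S$ is not proportional to $I$, then in suitable orthonormal coordinates $q$ has correlations that $p$ does not have.

\subsection{Which noise distributions work?}

\begin{theorem}[\textbf{Necessity of the condition on the noise}]\label{thm:necessary}
Let $d\ge2$ and $q_0(x)=\prod_i\varphi(x_i)$, with $\varphi(x)=\varphi(0)e^{-U(x^2)}$. Suppose that $U$ is continuous and concave on $[0,\infty)$ and continuously differentiable on $(0,\infty)$, and that $\kappa(x)=-x\varphi'(x)/\varphi(x)$ has a limit in $(1,\infty)$ as $x\to\infty$. The following are equivalent.
\begin{enumerate}
\item[(a)] The function $\kappa$ is nondecreasing on $(0,\infty)$.
\item[(b)] For every strictly convex $f$ and every strictly unimodal elliptical $p$, all stationary points are symmetry-matching.
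\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:necessary}. Concavity of $U$ holds for every Gaussian scale mixture with a bounded density, and the limit of $\kappa$ is the exponent of a power-law tail. For an example of failure, let $\varphi$ be an equal mixture of two Student-t densities with three degrees of freedom and scales $1$ and $R$. As $R\to\infty$, we have $\kappa(1)\to1$ and $\kappa(R^{3/4})\to0$. So (b) fails for large $R$, although $\varphi$ is smooth, even and strictly unimodal.

\subsection{Is a shared symmetry enough?}

Theorem~\ref{thm:one} and Corollary~\ref{cor:swap} suggest that it might suffice for both densities to be cubically unimodal. This is false. Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal rows.

\begin{theorem}[\textbf{A Hadamard obstruction}]\label{thm:hadamard}
Let $p(z)\propto\exp(-\sum_iz_i^4)$, and let $q_0$ be a product of Student-t densities with $4+2/d^2$ degrees of freedom. Then $\KL(q_{\nu,L}\|p)$ attains its minimum over $\nu\in\R^d$ and invertible $L$. If a Hadamard matrix of order $d$ exists, then every minimizer is symmetry-matching. Otherwise none is.
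\end{theorem}

The proof is in Appendix~\ref{app:hadamard}. In particular, recovery fails for every $d>2$ that is not a multiple of four. Both densities are strictly cubically unimodal, and $p$ is log-concave. The only hypothesis of Theorem~\ref{thm:two} that fails is complete monotonicity of $V'$, since here $V(u)=u^2$.

Finally, Theorem~\ref{thm:two} does not extend from minimizers to all stationary points. Let $d=3$ and let $p=q_0$ be a product of standard Laplace densities. The reverse KL divergence equals $\sum_i\E|\nu_i+(L\varepsilon)_i|-\log|L|$ up to a constant. Since $\E|\varepsilon_1+\varepsilon_2|=3/2$, symmetry and homogeneity show that $\ell\mapsto\E|\ell^\top\varepsilon|$ has gradient $\frac34(1,\pm1,0)$ at positive multiples of $(1,\pm1,0)$. The gradient of the objective thus vanishes when $\nu=0$ and $L$ has rows $\frac23(1,1,0)$, $\frac23(1,-1,0)$ and $(0,0,1)$. At this point $S=\diag(\frac89,\frac89,1)$.

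\section{Discussion}

Exact recovery of the mean and correlations does not depend on the variational family being elliptical. For a unimodal elliptical target, Gaussian noise may be replaced by any of the i.i.d.\ noise distributions in Table~\ref{tab} without creating stationary points that break the symmetry. For other noise, monotonicity of $\kappa$ is a simple one-dimensional check. When the target is not elliptical either, the shapes of the two densities matter as well as their symmetries.

Theorem~\ref{thm:two} covers only $0\le\alpha\le1$, because its proof uses positive powers of both densities. We do not know whether it holds for every $f$-divergence. By \eqref{eq:rep}, it would suffice to prove a version of Lemma~\ref{lem:overlap} for the volumes of intersections of level sets. We also leave open the case in which both densities have lighter tails than the Gaussian.

\appendix

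\section{Supporting Proofs}

\subsection{Existence of an optimal scale}\label{app:scale}

We prove Lemma~\ref{lem:scale}. Let $p_\gamma=\gamma^dp_0(\gamma\,\cdot)$ and $H_c(\gamma)=\int\min(p_\gamma,cq_0)$. Dilation is continuous in $L^1$, so $H_c$ is continuous. For any measurable set $\Omega$,
\[
H_c(\gamma)\le\int_\Omega p_\gamma+c\int_{\Omega^c}q_0.
\]
Taking $\Omega$ to be a large ball shows that $H_c(\gamma)\to0$ as $\gamma\to0$. Taking the complement of a small ball shows the same as $\gamma\to\infty$. By \eqref{eq:rep} and Fatou's lemma, $D_f(p_\gamma\|q_0)$ is lower semicontinuous in $\gamma$, and at both ends it tends to its upper bound $\int\min(1,c)\dd m(c)$. It therefore attains its infimum. \qed

\subsection{Strict log-concavity in the scale}\label{app:K}

We prove Lemma~\ref{lem:K}. Write $K=K_{V,U}$. By \eqref{eq:mix}, $K(t)=\sqrt\pi\,\E(e^{2t}a+b)^{-1/2}$ for independent positive $a,b$. Hence $K$ is finite everywhere or nowhere. Suppose it is finite. Then $\zeta\mapsto\E(\zeta a+b)^{-1/2}$ is holomorphic for $\operatorname{Re}\zeta>0$, so $K$ is real-analytic. Substituting $|x|=e^y$ gives
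\[
K(t)=2\int_\R\exp\big(y-V(e^{2(t+y)})-U(e^{2y})\big)\dd y.
\]
The integrand is log-concave in $(t,y)$, and marginals of log-concave functions are log-concave \citep{Prekopa}. So $\log K$ is concave. Being analytic, it is either strictly concave or affine on all of $\R$.

To exclude the affine case, let $v,u\in(0,\infty]$ be the limiting slopes of the convex functions $V(e^{2y})$ and $U(e^{2y})$ as $y\to\infty$. If $u+v\le1$, the integrand above would be nondecreasing in $y$ and $K$ would be infinite. So $u+v>1$, and we can choose $\theta\in(0,1)$ with $\theta<v$ and $1-\theta<u$. Then
\[
\int_\R e^{\theta t}K(t)\dd t=2\int_\R e^{\theta y-V(e^{2y})}\dd y\int_\R e^{(1-\theta)y-U(e^{2y})}\dd y<\infty.
\]
The exponential of an affine function is never integrable on $\R$, so $\log K$ is not affine. \qed

\subsection{The KL endpoints}\label{app:KL}

We complete the proof of Theorem~\ref{thm:two}. The case $\alpha=1$ follows from $\alpha=0$ by exchanging $p_0$ with $q_0$ and replacing $(A,\tau)$ by $(A^{-1},-A^{-1}\tau)$. So let $\alpha=0$ and $\varepsilon\sim q_0$, and put
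\[
Y=\sum_iV\big((A\varepsilon+\tau)_i^2\big),\qquad Y_*=\sum_iV(\gamma^2\varepsilon_i^2).
\]
Then
\[
\KL(q_{\nu,L}\|p)=\E\log q_0(\varepsilon)-d\log\gamma+\E W(Y).
\]
The negative part of $W(Y)$ is integrable, because that of $\log(q/p)$ is $q$-integrable and $q_0$ has finite entropy. Integrating Bernstein's representation of $W'$ gives
\[
W(s)=W(1)+c(s-1)+\int_{(0,\infty)}(e^{-\lambda}-e^{-\lambda s})\dd\eta(\lambda),
\]
where the constant $c\ge0$ and the measure $\eta$ are not both zero. The last two terms have the sign of $s-1$, so we may take expectations term by term:
\[
\E W(Y)=W(1)+c\,(\E Y-1)+\int\big(e^{-\lambda}-\E e^{-\lambda Y}\big)\dd\eta(\lambda).
\]
The middle term is omitted if $c=0$, and the same formula holds for $Y_*$. It therefore suffices to prove two claims.
\begin{enumerate}
\item[(1)] For each $\lambda>0$, $\E e^{-\lambda Y}\le\E e^{-\lambda Y_*}$, with equality only if \eqref{eq:equal} holds.
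\item[(2)] $\E Y\ge\E Y_*$. If $\E Y_*<\infty$, equality holds only if \eqref{eq:equal} does.
\end{enumerate}
Claim (1) follows from Lemma~\ref{lem:overlap}, after expanding $q_0$ by \eqref{eq:mix} with $\beta=1$.

For claim (2), the same expansion shows that $q_0$ is a mixture of i.i.d.\ product densities with factors proportional to $e^{-\lambda'U(x^2)}$. It is enough to treat one such product. Then $\varepsilon_j=\sqrt{s_j}\,Z_j$, where the $Z_j$ are independent standard normal variables and the $s_j>0$ are i.i.d.\ and independent of them. The $s_j$ are nonconstant if $U$ is not linear. Let $r_i$ be the norm of the $i$th row of $A$, and put
\[
\Psi(v)=\E V(vZ_1^2),\qquad F(t)=\E V(e^{2t}\varepsilon_1^2).
\]
The function $\Psi$ is finite and concave. By analyticity of $V$, it is strictly concave unless $V$ is linear. The function $V(e^t)$ is analytic, convex and not affine, so it is strictly convex and strictly increasing. Since $V(ku)\le\max(1,k)V(u)$, the function $F$ is finite everywhere or nowhere. If finite, it is strictly convex and strictly increasing.

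Given $s$, the variable $(A\varepsilon+\tau)_i$ is normal with mean $\tau_i$ and variance $\sum_jA_{ij}^2s_j$. A nonzero mean makes the modulus of a normal variable strictly larger in the stochastic order. Hence
\begin{align*}
\E Y\ &\ge\ \sum_i\E\,\Psi\Big(\sum_jA_{ij}^2s_j\Big)\ \ge\ \sum_{i,j}\frac{A_{ij}^2}{r_i^2}\,\E\,\Psi(r_i^2s_j)\\
&=\ \sum_iF(\log r_i)\ \ge\ dF(\log\gamma)\ =\ \E Y_*.
\end{align*}
The second inequality is Jensen's. The third uses convexity and monotonicity of $F$, together with Hadamard's inequality $\prod_ir_i\ge\gamma^d$.

Suppose that equality holds with finite values. The first inequality gives $\tau=0$. The third gives orthogonal rows of equal norm. If neither $U$ nor $V$ is linear, the second gives a single nonzero entry in each row, because $s_j\ne s_k$ with positive probability for $j\ne k$. This is \eqref{eq:equal}. \qed

\subsection{Necessity of the condition on the noise}\label{app:necessary}

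We prove Theorem~\ref{thm:necessary}. Note that $U(0)=0$ and $\kappa(x)=2x^2U'(x^2)$. Since $U'$ is nonincreasing and eventually positive, it is positive everywhere. Condition (a) says that $U(e^t)$ is convex, so (a) implies (b) by Theorem~\ref{thm:one}.

Suppose that (a) fails. Concavity gives $0\le\kappa(x)\le2U(x^2)$, so $\kappa(x)\to0$ as $x\to0$. Thus $\kappa$ is bounded and continuous, and $e^{U}$ grows at most polynomially. For $\beta>0$ let
\[
Z_\beta(t)=\int_\R\exp\big(\beta U(x^2)-e^{2t}x^2\big)\dd x.
\]

\emph{Step 1: $\log Z_\beta$ is not convex for some $\beta$.} Since $L^\beta$ norms converge to the supremum norm, for each $\lambda>0$,
\[
U^*(\lambda):=\sup_{u\ge0}\,[U(u)-\lambda u]=\lim_{\beta\to\infty}\beta^{-1}\log Z_\beta\big(\tfrac12\log(\beta\lambda)\big).
\]
If every $\log Z_\beta$ were convex, then $U^*(e^s)$ would be convex in $s$. Concavity of $U$ gives $U(e^t)=\inf_s[e^{s+t}+U^*(e^s)]$, with the infimum attained at $e^s=U'(e^t)$. A partial infimum of a jointly convex function is convex, so (a) would hold.

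\emph{Step 2: balancing four scales.} Fix $\beta$ as in Step 1, and put $\alpha=1+\beta$ and $k=\alpha+(\log Z_\beta)'$. Substituting $x=e^{-t}y$ before differentiating gives
\[
k(t)=\beta\big(1-\E_t\,\kappa(X)\big),
\]
where under $\E_t$ the density of $X$ is proportional to the integrand of $Z_\beta(t)$. In probability, $X\to0$ as $t\to\infty$, and $|X|\to\infty$ as $t\to-\infty$. Hence
\[
k(\infty)=\beta>0,\qquad k(-\infty)=\beta(1-\kappa(\infty))<0.
\]
By Step 1 there are $s_1$ and $\Delta>0$ with $k(s_1+\Delta)<k(s_1)$. Since $k(-\infty)<k(\infty)$, there is also an $s_2$ with $k(s_2+\Delta)>k(s_2)$.

Let $v(s)=(k(s),k(s+\Delta))\in\R^2$. The points $v(s_1)$ and $v(s_2)$ lie strictly on opposite sides of the diagonal. The limits $v(\pm\infty)$ lie on the diagonal, on opposite sides of the origin. So the origin is interior to the convex hull of these four points. This remains true when $\pm\infty$ are replaced by finite $s_3,s_4$ of large enough modulus. Hence there are weights $w_l\ge0$, not all zero, with $\sum_{l=1}^4w_lv(s_l)=0$.

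\emph{Step 3: the target.} Let $t^*=(0,\Delta,\dots,\Delta)$ and $c_l=w_l/\prod_iZ_\beta(t_i^*+s_l)$. Define a strictly unimodal spherical target by
\[
p(z)^\alpha\ \propto\ \sum_{l=1}^4c_l\exp\big(-e^{2s_l}\|z\|^2\big).
\]
The integral $\int p_{\tau,P}^\alpha\,q_0^{1-\alpha}$ is finite and smooth in $(\tau,P)$, because $q_0^{1-\alpha}$ grows at most polynomially. For $\tau=0$ and $P=\diag(e^{2t_i})$, it is a constant multiple of
\[
e^{\alpha\sum_it_i}\sum_lc_l\prod_iZ_\beta(t_i+s_l).
\]
Its derivative in $t_i$ at $t^*$ is proportional to $\sum_lw_lk(t_i^*+s_l)=0$. Its derivatives in $\tau$ and in the off-diagonal entries of $P$ vanish by invariance under sign changes. So $D_\alpha$ has a stationary point at which $P$ is not proportional to $I$, and (b) fails. \qed

\subsection{The Hadamard obstruction}\label{app:hadamard}

We prove Theorem~\ref{thm:hadamard}. Rescale the noise to unit variance, which does not change the family. A Student-t variable with $\delta>4$ degrees of freedom has excess kurtosis $6/(\delta-4)$, which here equals $3d^2$. Let $r_i$ be the norm of the $i$th row of $L$. Up to a constant, the objective is
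\[
\sum_i\big(\nu_i^4+6\nu_i^2r_i^2\big)+\Phi(L),\qquad\Phi(L)=3\sum_ir_i^4+3d^2\sum_{i,j}L_{ij}^4-\log|L|.
\]
The function $\Phi$ has compact sublevel sets among invertible matrices. So minimizers exist, and they have $\nu=0$. The Cauchy--Schwarz and Hadamard inequalities give
\[
\Phi(L)\ \ge\ \sum_i\big[3(1+d)r_i^4-\log r_i\big]\ \ge\ d\,\min_{r>0}\big[3(1+d)r^4-\log r\big].
\]
Equality holds throughout exactly when the rows are orthogonal, the entries of each row have equal modulus, and each $r_i$ is the unique optimal $r$. If a Hadamard matrix of order $d$ exists, this bound is attained, and so every minimizer has $LL^\top\propto I$.

Conversely, suppose that some minimizer has the form $L=\gamma O$ with $O$ orthogonal. The equation $\nabla\Phi(L)=0$ reads
\[
12\gamma^4\big(1+d^2O_{ij}^2\big)O_{ij}=O_{ij}\qquad\text{for all }i,j.
\]
All nonzero entries of $O$ thus have the same modulus. Each row then has the same number $k$ of nonzero entries, they equal $\pm k^{-1/2}$, and $12\gamma^4=k/(k+d^2)$.

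Assume $k<d$. Since $O$ has no zero column, two rows $i,i'$ have different supports. These supports have equal size, so there are columns $j,j'$ with $O_{ij}=O_{i'j'}=0$ and $O_{ij'}O_{i'j}=\pm1/k$. Let $E=e_ie_j^\top+\epsilon\,e_{i'}e_{j'}^\top$, with the sign $\epsilon=\pm1$ chosen so that $\epsilon\,O_{ij'}O_{i'j}=-1/k$. Then
\[
|O+tE|=\det\begin{pmatrix}1&t\epsilon O_{i'j}\\ tO_{ij'}&1\end{pmatrix}=1+\frac{t^2}{k},
\]
and rows $i$ and $i'$ of $O+tE$ have squared norm $1+t^2$. Hence
\[
\Phi\big(\gamma(O+tE)\big)-\Phi(\gamma O)=\Big(\frac{k}{k+d^2}-\frac1k\Big)t^2+\mathcal O(t^4).
\]
This is negative for small $t\ne0$, which contradicts minimality. So $k=d$, and $\sqrt d\,O$ is a Hadamard matrix. \qed

\end{document}
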